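\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}

\title{Identifying Block Signals in Gaussian Noise:\\
A Short Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a block signal of unknown length and position in
Gaussian white noise. Kou \cite{kou} proved that the maximizer of a penalized
scan identifies the block down to the detection boundary, in $O(n\log n)$
time. We give a short proof of this theorem whose only probabilistic tools are
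the Gaussian tail bound and the union bound. It rests on a weighted count of
the scanned intervals through a single point. Averaged over the whole
sequence, this count controls the noise everywhere; averaged over the signal,
it controls the noise near the signal. The same proof applies to rectangles.
It also gives two improvements: (1) the block may have any length $o(n)$;
(2) with a few more lines, the factor $\sqrt{\log\log n}$ in the precision can
be removed, and the resulting rate is exact for this procedure.
\end{abstract}

\section{Introduction}

Locating a stretch of elevated mean in a long noisy sequence is a basic task
in, for instance, the study of copy number variation \cite{jcl}. The
\emph{detection} problem asks only whether such a block is present, and is
well understood: see \cite{ds} for scale-dependent penalties, \cite{adh} for
fast multiscale scans, and \cite{w,cw,rw} for optimal detection with a sparse
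family of windows. The \emph{identification} problem asks where the block is.
Jeng, Cai and Li \cite{jcl} solved it for blocks of length $n^{o(1)}$ in a
sequence of length $n$. Kou \cite{kou} reached lengths $o(n^{1-\kappa})$ for
any $\kappa>0$, and treated rectangles as well. In later work, weighted union
bounds over sparse families are used for testing \cite{wp} and for finding
intervals that contain change-points \cite{jw,dw}, and least squares is used
to locate rectangles under dependence \cite{bkm}. These papers analyze other
procedures, and we know of no proof of Kou's theorem besides the original.

Here we give a simpler proof, for the same procedure and with no loss in the
hypotheses or the conclusion. The original argument imports a multiscale
maximal inequality from \cite{ds,cw} and a bound on the critical value from
\cite{rw}, and then estimates three classes of competing intervals separately.
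We need neither imported result. All control of the noise comes from one
inequality, obtained by double counting and applied twice. Since that
inequality does not involve the shape of the windows, no second argument is
needed in two dimensions.

Section \ref{sec:one} states the univariate theorem and compares the two
proofs. Section \ref{sec:two} covers rectangles, and Section \ref{sec:disc}
sharpens the precision. The proofs are in the Appendix, where part A.1 alone
is a complete proof of the main theorem.

We close with some notation. We write $a_n\ll b_n$ for $a_n/b_n\to0$, and
$O_p(1)$ for a sequence that is bounded in probability. Intervals $(j,k]$ are
nonempty sets of integers inside $(0,n]$, and $n\ge3$. The Gaussian tail bound
is $P(N(0,1)>t)\le e^{-t^2/2}$ for $t\ge0$.

\section{Identifying a block under Gaussian white noise}\label{sec:one}

The data are
\begin{equation}\label{eq:model}
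Y_i=\mu\mathbf 1_{I^*}(i)+Z_i,\qquad i=1,\dots,n,
\end{equation}
with independent standard normal $Z_i$. The amplitude $\mu\ge0$ and the
interval $I^*$ are unknown and may depend on $n$. Let $H_0$ be the case
$\mu=0$ and $H_1$ the case $\mu>0$. Error is measured by
\[
D(I,I')=1-\frac{|I\cap I'|}{\sqrt{|I||I'|}},\qquad D(\emptyset,I')=1 .
\]

\begin{defn}[\cite{kou}]
Fix a level $\alpha\in(0,1)$. A procedure with output $\hat I$ is
\emph{consistent with precision} $\delta_n\to0$ if
$P_{H_0}(\hat I\ne\emptyset)\le\alpha$ and
$P_{H_1}(D(\hat I,I^*)>\delta_n)\to0$.
\end{defn}

The procedure scans an approximation set that goes back to \cite{w,cw,rw}. Put
\[
L=\Big\lfloor\log_2\frac n{\log n}\Big\rfloor,\qquad m_\ell=n2^{-\ell},\qquad
d_\ell=\Big\lceil\frac{m_\ell}{6\sqrt\ell}\Big\rceil,
\]
so that $\log n\le m_L<2\log n$. For $1\le\ell\le L$, \emph{layer $\ell$}
consists of the intervals with length in $(m_\ell,2m_\ell]$ whose endpoints
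are multiples of $d_\ell$. An interval is \emph{small} if its length is at
most $m_L$. The approximation set $\cI_{app}$ consists of the $L$ layers and
all small intervals. Let
\[
\bY(I)=\frac{\sum_{i\in I}Y_i}{\sqrt{|I|}},\qquad
p(I)=\sqrt{2\log\frac{en}{|I|}},\qquad \bX(I)=\bY(I)-p(I),
\]
and let $\gamma_n(\alpha)$ be the $(1-\alpha)$ quantile of
$\max_{\cI_{app}}\bX$ under $H_0$. Kou's procedure $\mathcal P_n$ returns
$\hat I=\emptyset$ if $\max_{\cI_{app}}\bX<\gamma_n(\alpha)$, and a maximizer
of $\bX$ on $\cI_{app}$ otherwise. Throughout, $\lambda=p(I^*)$.

\begin{thm}\label{thm:main}
In Model \eqref{eq:model}, let $|I^*|\ll n$ and
$\mu\sqrt{|I^*|}\ge\lambda+b_n$ with $b_n\to+\infty$. Then $\mathcal P_n$ has
level $\alpha$, runs in $O(n\log n)$ time, and for an absolute constant $K$,
\begin{equation}\label{eq:rate}
P_{H_1}\Big(D(\hat I,I^*)\le K\frac{\sqrt{\log\lambda}}{\lambda}\Big)\to1 .
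\end{equation}
In particular, if $|I^*|\ll n^{1-\kappa}$ for some $\kappa>0$, then
$\mathcal P_n$ is consistent with every precision
$1\gg\delta_n\gg\sqrt{\log\log n}/\sqrt{\log n}$.
\end{thm}

The last sentence, with the running time, is the main theorem of \cite{kou}
(Theorem 2 there). The inequality behind our proof is
\[
\sum_{I\in\cI_{app}}\frac{|I\cap A|}{|A|}\,p(I)^{-6}\le C
\qquad\text{for every nonempty }A\subset(0,n].
\]
It is enough to check it when $A$ is a single point, and then to average.

The two proofs compare as follows. (1) We keep from \cite{kou} the plan of
comparing each interval with one good approximant of $I^*$, and of separating
intervals near $I^*$ from the rest. (2) The choice $A=(0,n]$ bounds the
critical value and disposes of all the distant intervals together, whether or
not they meet $I^*$. (3) The choice $A=I^*$ shows that there are few nearby
intervals, with no enumeration of their lengths and positions. (4) The
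precision is then read off from the fact that $\hat I$ is a maximizer, with no
pairwise error probabilities to compute. That a union bound suffices for the
null distribution on such an approximation set is due to Rivera and Walther
\cite{rw}, and is used in \cite[Proposition 3]{kou}. Summable weights are also
a familiar device in model selection \cite{bbm}. What we add is the pointwise
form of the weight bound, which serves both purposes (2) and (3).

\begin{rem}
The running time treats $\gamma_n(\alpha)$, which does not depend on the data,
as given. The proof works for any bounded threshold that is at least
$\gamma_n(\alpha)$, and \eqref{eq:tail} below supplies one that needs no
simulation.
\end{rem}

\section{Identifying a rectangle in two dimensions}\label{sec:two}

Now let the index $i$ in \eqref{eq:model} range over $(0,n]^2$, and let $I^*$
be a product of two intervals. Put
\[
L=\Big\lfloor\log_2\frac{n^2}{\log n}\Big\rfloor,\qquad
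m_\ell=n^22^{-\ell},\qquad
d_{\ell,h}=\Big\lceil\frac{n2^{-h}}{\sqrt\ell}\Big\rceil .
\]
For $1\le\ell\le L$, layer $\ell$ consists of the rectangles $I_1\times I_2$
such that, for some integers $g,h\ge0$ with $g+h=\ell$,
\begin{itemize}
\item the endpoints of $I_1$ are multiples of $d_{\ell,g}$, and
$|I_1|\le\sqrt\ell\,d_{\ell,g}$;
\item the endpoints of $I_2$ are multiples of $d_{\ell,h}$, and
$|I_2|\le2\sqrt\ell\,d_{\ell,h}$.
\end{itemize}
A rectangle is small if its area is at most $m_L$, and $\cI_{app}^{\{2\}}$
consists of the layers and all small rectangles. This is the family of
\cite[Section 3]{kou}. We read the index bounds there in units of grid steps,
and take the cutoff for small rectangles on the scale $n^22^{-\ell}$, as in
the proof of Proposition 3 there. The procedure $\mathcal P_n^{\{2\}}$ is
defined as before, using $\cI_{app}^{\{2\}}$ and
$p(I)=\sqrt{2\log(en^2/|I|)}$.

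\begin{thm}\label{thm:two}
Let $|I^*|\ll n^2$ and $\mu\sqrt{|I^*|}\ge\lambda+b_n$ with $b_n\to+\infty$.
Then $\mathcal P_n^{\{2\}}$ has level $\alpha$, runs in $O(n^2\log^2n)$ time,
and satisfies \eqref{eq:rate}. In particular, if $|I^*|\ll n^{2-\kappa}$ for
some $\kappa>0$, it is consistent with every precision
$1\gg\delta_n\gg\sqrt{\log\log n}/\sqrt{\log n}$.
\end{thm}

This contains \cite[Theorem 4]{kou}.

\section{Extensions and Discussion}\label{sec:disc}

\subsection{The exact precision}

The estimate is in fact almost as close to $I^*$ as the approximation set
permits.

\begin{prop}\label{prop:sharp}
(i) In Theorem \ref{thm:main} or \ref{thm:two}, let $D_0$ be the minimum of
$D(I,I^*)$ over the approximation set. There are absolute constants $K',K''$
such that, with probability tending to one under $H_1$,
\[
D(\hat I,I^*)\le3D_0+K'\frac{\log\lambda}{\lambda^2}\le\frac{K''}\lambda .
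\]
(ii) In one dimension, for all large $n$ there is an $I^*$ with length of
order $\sqrt n$ for which $D_0\ge1/(72\lambda)$.
\end{prop}

So under the hypotheses of \cite{kou} every precision
$1\gg\delta_n\gg1/\sqrt{\log n}$ is attained, and the order $1/\sqrt{\log n}$
cannot be improved for $\mathcal P_n$ in the worst case.

\subsection{Discussion}

The statistical part of the proof uses only the two properties in Lemma
\ref{lem:one}: few windows pass through each point, and some window is close
to the signal. It therefore applies to any family of subsets of a finite set
with these properties. We do not treat the extension in \cite{kou} to several
blocks.

\section*{Appendix}

\subsection*{A.1 Proofs for Section \ref{sec:one}}

Since $\sqrt{|I||I^*|}\le|I\cup I^*|$, we always have
\begin{equation}\label{eq:sym}
D(I,I^*)\le|I\triangle I^*|/|I^*| .
\end{equation}
One deterministic lemma is needed.

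\begin{lem}\label{lem:one}
With $q=6$ and an absolute constant $C\ge1$:
\begin{itemize}
\item[(a)] $\sum_{I\in\cI_{app}:\,i\in I}p(I)^{-q}\le C$ for every point $i$;
\item[(b)] for every $I^*$, some $J\in\cI_{app}$ has $D(J,I^*)\le C/\lambda$.
\end{itemize}
\end{lem}

\begin{proof}
(a) An interval in layer $\ell$ has $p(I)^2\ge2+2(\ell-1)\log2\ge\ell$ and is
at most $12\sqrt\ell$ grid steps long. If it contains $i$, each endpoint thus
has at most $12\sqrt\ell$ possible values. Likewise, at most $m_L^2$ small
intervals contain $i$, and they have $p(I)^2\ge L$. The sum is at most
$\sum_\ell144\ell/\ell^3+m_L^2/L^3$, which is bounded.

(b) If $I^*=(j,k]$ is small, take $J=I^*$. Otherwise $m<|I^*|\le2m$, where
$m=m_\ell$ for some $1\le\ell\le L$, and $\lambda^2\le2+2\ell\log2\le4\ell$.
We round the length and the right endpoint. Since $d=d_\ell\le m$, rounding
$|I^*|$ either down or up gives a multiple $s$ of $d$ in $(m,2m]$. Put
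$k'=\max(s,d\lfloor k/d\rfloor)\le n$. Then $J=(k'-s,k']$ is in layer $\ell$.
Also $|k'-k|<d$, because $s<|I^*|+d\le k+d$. So the right endpoint has moved
by at most $d-1$ and the left one by at most $2(d-1)$. Hence
$|J\triangle I^*|\le3(d-1)\le m/(2\sqrt\ell)\le|I^*|/\lambda$, and
\eqref{eq:sym} applies.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}:}

\begin{proof}
Write $\rho(I)=1-D(I,I^*)$ and $\theta=\mu\sqrt{|I^*|}=\lambda+b$. Both $b$
and $\lambda$ tend to infinity, so we may assume $b\ge0$ and $\lambda\ge3C$.
With $\bZ(I)=\sum_{i\in I}Z_i/\sqrt{|I|}\sim N(0,1)$, we have under $H_1$
\begin{equation}\label{eq:dec}
\bX(I)=\theta\rho(I)+\bZ(I)-p(I).
\end{equation}
Below, $I$ ranges over $\cI_{app}$. Averaging Lemma \ref{lem:one}(a) over the
points of a nonempty set $A$ gives
\begin{equation}\label{eq:key}
\sum_I\frac{|I\cap A|}{|A|}\,p(I)^{-q}\le C .
\end{equation}

\emph{Step 1: $A$ is the whole index set.} Then
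$e^{-p(I)^2/2}\le|I\cap A|/|A|$. Let $M=\max_I(\bZ(I)-p(I))$. For $t\ge q$ we
have $e^{-tp(I)}\le p(I)^{-q}$, so
\begin{equation}\label{eq:tail}
P(M>t)\le\sum_Ie^{-p(I)^2/2}\,e^{-tp(I)}\,e^{-t^2/2}\le Ce^{-t^2/2}.
\end{equation}
Under $H_0$, $\max_I\bX(I)=M$. Thus $\gamma_n(\alpha)$ is bounded above, and
the level is $\alpha$ because $M$ has no atoms.

\emph{Step 2: $A=I^*$.} Let $\cN=\{I:\rho(I)\ge1/\lambda\}$. For $I\in\cN$,
both factors in
\[
\rho(I)^2=\frac{|I\cap I^*|}{|I|}\cdot\frac{|I\cap I^*|}{|I^*|}
\]
lie in $[\lambda^{-2},1]$. So $\lambda^{-2}\le|I|/|I^*|\le\lambda^2$, and
\begin{equation}\label{eq:pen}
|p(I)-\lambda|\le\frac{|p(I)^2-\lambda^2|}{\lambda}
\le\frac{4\log\lambda}\lambda\le2 .
\end{equation}
Each $I\in\cN$ therefore contributes at least $\lambda^{-2}(2\lambda)^{-q}$ to
\eqref{eq:key}, whence $|\cN|=O(\lambda^{q+2})$. By the union bound, with
probability $1-O(1/\lambda)$,
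\begin{equation}\label{eq:loc}
\max_{I\in\cN}|\bZ(I)|\le\tau:=\sqrt{2(q+3)\log\lambda}.
\end{equation}

\emph{Step 3: comparison.} Let $J$ minimize $D(\cdot,I^*)$ on $\cI_{app}$. By
Lemma \ref{lem:one}(b), $\rho(J)\ge1-C/\lambda\ge2/3$, so $J\in\cN$. From
\eqref{eq:dec} and \eqref{eq:pen},
\[
\bX(J)\ge\frac{2b}3-C-2+\bZ(J),\qquad
\max_{I\notin\cN}\bX(I)\le\frac\theta\lambda+M\le\frac b3+1+M .
\]
Since $b\to\infty$ and $\bZ(J)=O_p(1)$, Step 1 shows that, with probability
tending to one, $\bX(J)$ exceeds both this maximum and $\gamma_n(\alpha)$.
Then $\hat I\in\cN$ and $\bX(\hat I)\ge\bX(J)$. By \eqref{eq:dec}, this
inequality reads
\begin{equation}\label{eq:basic}
\theta\big(D(\hat I,I^*)-D(J,I^*)\big)\le\bZ(\hat I)-\bZ(J)+p(J)-p(\hat I).
\end{equation}
The right side is at most $2\tau+4$ by \eqref{eq:pen} and \eqref{eq:loc}. As
$\theta\ge\lambda$, we get $D(\hat I,I^*)\le(C+2\tau+4)/\lambda$, which proves
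\eqref{eq:rate}. If $|I^*|\ll n^{1-\kappa}$, then $\lambda^2$ is of order
$\log n$, and this bound is $o(\delta_n)$.

Finally, each $\bX(I)$ takes constant time once the cumulative sums of the
data are stored. Layer $\ell$ has at most
$(n/d_\ell)\,12\sqrt\ell\le72\ell2^\ell$ intervals, and at most $nm_L$
intervals are small. The total is $O(L2^L+nm_L)=O(n\log n)$.
\end{proof}

\subsection*{A.2 Proofs for Section \ref{sec:two}}

\begin{lem}\label{lem:two}
Lemma \ref{lem:one} holds for $\cI_{app}^{\{2\}}$ with $q=10$.
\end{lem}

\begin{proof}
(a) For each pair $(g,h)$, at most $(\sqrt\ell)^2(2\sqrt\ell)^2$ rectangles
contain a given point, so at most $8\ell^3$ do in layer $\ell$. One of $g,h$
is at least $\ell/2$. Since $2^{\ell/2}\le n$, the corresponding side has
length at most $2n2^{-\ell/2}+2\sqrt\ell\le4\sqrt\ell\,2^{-\ell/2}n$. Hence
$|I|/n^2\le\min(1,4\sqrt\ell\,2^{-\ell/2})$, and $p(I)^2\ge c\ell$ for an
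absolute $c>0$. At most $m_L^4$ small rectangles contain the point, and they
have $p(I)^2\ge L$. The sum is at most
$\sum_\ell8\ell^3/(c\ell)^5+m_L^4/L^5$, which is bounded as $m_L<2\log n$.

(b) We may assume that $I^*$ is not small. Let its sides have lengths $u,v$.
Choose $g\ge0$ and $h\ge1$ with
\[
n2^{-g-1}<u\le n2^{-g},\qquad n2^{-h}<v\le2n2^{-h},
\]
and put $\ell=g+h$. Then $m_\ell/2<|I^*|\le2m_\ell$, so $\ell\le L$ and
$\lambda^2\le5\ell$. If $\ell\le36$, then $14/\lambda\ge1$ and any $J$ will
do. Otherwise round the two sides inward to multiples of $d_{\ell,g}$ and
$d_{\ell,h}$. They lose at most $2(d_{\ell,g}-1)\le4u/\sqrt\ell$ and
$2(d_{\ell,h}-1)\le2v/\sqrt\ell$ points. The resulting rectangle $J$ is
nonempty and lies in layer $\ell$, and \eqref{eq:sym} gives
$D(J,I^*)\le6/\sqrt\ell\le14/\lambda$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:two}:}

\begin{proof}
Steps 1--3 apply word for word, with Lemma \ref{lem:two} in place of Lemma
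\ref{lem:one}, and $\lambda^2$ is again of order $\log n$ when
$|I^*|\ll n^{2-\kappa}$. For the running time, each pair $(g,h)$ allows at
most $\ell2^\ell$ lower left corners and $2\ell$ shapes. So layer $\ell$ has
at most $4\ell^32^\ell$ rectangles, while at most $n^2m_L^2$ rectangles are
small. With two-dimensional cumulative sums the cost is
$O(L^32^L+n^2m_L^2)=O(n^2\log^2n)$.
\end{proof}

\subsection*{A.3 Proof for Section \ref{sec:disc}}

\subsubsection*{Proof of Proposition \ref{prop:sharp}:}

\begin{proof}
(i) The variable $\bZ(I)-\bZ(I^*)$ is centered normal with variance
$2D(I,I^*)$. The union bound that gave \eqref{eq:loc} thus also gives, with
probability tending to one,
\[
|\bZ(I)-\bZ(I^*)|\le\tau\sqrt{2D(I,I^*)}
\le\frac\theta2D(I,I^*)+\frac{\tau^2}\theta\qquad\text{for all }I\in\cN .
\]
Use this for $\hat I$ and $J$ in \eqref{eq:basic}, together with
$p(J)-p(\hat I)\le8(\log\lambda)/\lambda$ from \eqref{eq:pen}. Rearranging and
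using $\theta\ge\lambda$,
\[
D(\hat I,I^*)\le3D_0+\frac{4\tau^2+16\log\lambda}{\lambda^2}.
\]
This is the first inequality, and the second follows from $D_0\le C/\lambda$.

(ii) Take $\ell=\lfloor\frac12\log_2n\rfloor$, $m=m_\ell$ and $d=d_\ell$. Let
$I^*$ have left endpoint $\lfloor d/2\rfloor$ and length $\lceil3m/2\rceil$.
An interval of $\cI_{app}$ outside layer $\ell$ has length at most $m$ or more
than $2m$, so $\rho(I)^2\le3/4+o(1)$. An interval $I$ in layer $\ell$ has left
endpoint $0$ or at least $d$, so one of $I\setminus I^*$ and $I^*\setminus I$
has at least $\lfloor d/2\rfloor\ge m/(18\sqrt\ell)$ points. Both intervals
have length at most $2m$, whence $\rho(I)^2\le1-1/(36\sqrt\ell)$. For large
$n$, both cases give
$D(I,I^*)\ge(1-\rho(I)^2)/2\ge1/(72\sqrt\ell)\ge1/(72\lambda)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{adh}
E.~Arias-Castro, D.~L. Donoho and X.~Huo.
Near-optimal detection of geometric objects by fast multiscale methods.
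\emph{IEEE Trans. Inform. Theory}, 51:2402--2425, 2005.

\bibitem{bbm}
A.~Barron, L.~Birg\'e and P.~Massart.
Risk bounds for model selection via penalization.
\emph{Probab. Theory Related Fields}, 113:301--413, 1999.

\bibitem{bkm}
S.~Bonnerjee, S.~Karmakar and G.~Michailidis.
Fast localization of anomalous patches in spatial data under dependence.
arXiv:2603.27546, 2026.

\bibitem{cw}
H.~P. Chan and G.~Walther.
Detection with the scan and the average likelihood ratio.
\emph{Statist. Sinica}, 23:409--428, 2013.

\bibitem{dw}
L.~Davis and G.~Walther.
An optimal false discovery rate controlling procedure for changepoint
detection. arXiv:2608.00219, 2026.

\bibitem{ds}
L.~D\"umbgen and V.~G. Spokoiny.
Multiscale testing of qualitative hypotheses.
\emph{Ann. Statist.}, 29:124--152, 2001.

\bibitem{jw}
J.~Jang and G.~Walther.
Fast and optimal changepoint detection and localization using Bonferroni
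triplets. arXiv:2410.14866, 2024.

\bibitem{jcl}
X.~J. Jeng, T.~T. Cai and H.~Li.
Optimal sparse segment identification with application in copy number
variation analysis. \emph{J. Amer. Statist. Assoc.}, 105:1156--1166, 2010.

\bibitem{kou}
J.~Kou.
Identifying the support of rectangular signals in Gaussian noise.
arXiv:1703.06226, 2017.

\bibitem{rw}
C.~Rivera and G.~Walther.
Optimal detection of a jump in the intensity of a Poisson process or in a
density with likelihood ratio statistics.
\emph{Scand. J. Stat.}, 40:752--769, 2013.

\bibitem{w}
G.~Walther.
Optimal and fast detection of spatial clusters with scan statistics.
\emph{Ann. Statist.}, 38:1010--1033, 2010.

\bibitem{wp}
G.~Walther and A.~Perry.
Calibrating the scan statistic: finite sample performance versus asymptotics.
\emph{J. R. Stat. Soc. Ser. B}, 84:1608--1639, 2022.

\end{thebibliography}

\end{document}
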